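# Auditing Pay-Per-Token Against Bounded Token Edits: Near-Minimax Detection in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who bills per token can inflate a bill by reporting a different tokenization of the text its language model generated. A string can have exponentially many tokenizations, so detecting this as fast as possible appears to require an intractable computation. We show that it does not when the provider splits or merges at most $m$ tokens per response. For every model and all fixed $m$ and $\varepsilon$, we construct an auditor that makes polynomially many model evaluations per response and gathers evidence at a rate within $\varepsilon$ of the best rate achievable with unlimited computation. Its false positive guarantee is unconditional, and its detection guarantee covers providers who adapt to the audit. A second auditor, whose cost is also polynomial in $1/\varepsilon$, matches the ideal test that sums over all tokenizations. It uses a Markov chain that need not mix. For responses of $n$ characters and fixed accuracy, the first auditor makes $n^{O(m)}$ evaluations, and we prove that $n^{\Omega(m)}$ can be necessary.

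## 1 Introduction

Most users of large language models (LLMs) reach them through a provider, who runs the model and charges for each generated token. The user can read the text but cannot watch it being generated.

Velasco et al. (2025a) showed that this rewards misreporting. If the model generates `|over|charged|`, the provider can report `|over|charg|ed|`, deliver the same text, and collect the price of a third token.

Velasco et al. (2025b) then proposed an audit by a third party with access to the model. It compares each reported length with an estimate of the model's average length for that string, and accumulates the differences in a martingale. Their work leaves three issues open. Its guarantees require a nonnegativity condition that its estimator generally violates (Appendix A.7). Its detection bounds cover only providers who never change their policy. And it does not say whether another auditor could be much faster.

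The main obstacle is computational: summing a model's probabilities over the tokenizations of a string is #P-hard (Geh et al., 2024). However, every misreporting policy tested by Velasco et al. (2025b) edits at most three tokens per response. In this paper, we prove that any fixed bound on the number of edits removes the obstacle, for every model.

**Our contributions.** Let responses have at most $n$ characters, and let the provider make at most $m$ edits to each, chosen arbitrarily and adaptively.

1. We give an auditor whose rate is within $\varepsilon$ of the exact minimax rate for the audited model. It makes $n^{O(m\varepsilon^{-1}\log(2/\varepsilon))}$ expected evaluations per response (Theorem 4).
2. We give an auditor whose rate is within $\varepsilon$ of that of the ideal test that marginalizes over tokenizations. Its cost grows only as $\varepsilon^{-3}$ (Theorem 6).
3. We show that the exponent must grow linearly in $m$ (Theorem 7).

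Both auditors control false positives without further conditions. Both also come with explicit bounds on how much a provider can overcharge before being flagged.

**Further related work.** Hoque et al. (2026) show empirically that existing token audits, including the martingale audit, can be evaded. We know of no earlier optimality guarantee for an efficient token audit.

Our benchmark comes from the theory of least favorable distributions and worst-case optimal e-values (Huber and Strassen, 1973; Grünwald et al., 2024). Our notion of approximation is modeled on the numeraire property of Larsson et al. (2025). These works characterize optimal tests, whereas we compute them on an exponentially large space.

Our first auditor solves a program of the type introduced by Eisenberg and Gale (1959), using multiplicative updates related to proportional response (Birnbaum et al., 2011). It borrows tournament sampling from LLM watermarking (Dathathri et al., 2024) and a gamma estimator from M. Huber (2017). The idea of making a recursion of logarithmic depth affordable by early termination appears in Kapralov et al. (2020), who use it to approximate matchings within a constant factor.

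Markov chain tests are known to be *valid* without mixing (Besag and Clifford, 1989; Chikina et al., 2017). The closest result on their power, by Dombowsky et al. (2026), gives log-optimality up to a term controlled by the mixing time. Our second auditor needs no such term against bounded edits. It combines their e-value with the Hamming ball sampler of Titsias and Yau (2017). Its analysis uses entropy dissipation at a random time, as in Liu et al. (2024).

## 2 Auditing for Bounded Edits as a Sequential Hypothesis Test

A *response* $x=(q,\mathbf t)$ consists of a prompt from a finite set and a token sequence that spells at most $n\ge2$ characters. Let $\ell(x)$ be its number of tokens, and let $s(x)=(q,\mathrm{str}(\mathbf t))$ be its prompt and string. The prompt distribution and the model define a law $P(x)=P^Q(q)P^{\mathcal M}(\mathbf t\mid q)$ with support $\mathcal X_+$.

An *evaluation* returns $P^{\mathcal M}(\mathbf t\mid q)$, which takes at most $n+1$ next-token queries. The factor $P^Q(q)$ cancels in our algorithms. We assume nothing about the values of the model's probabilities, and some may be zero.

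Distinct tokens spell distinct nonempty strings, so a tokenization is determined by where it cuts the string. An *edit* adds or removes one cut. For $m\ge1$, let $\mathcal N(x)$ be the set of responses $y$ with $s(y)=s(x)$ whose cuts differ from those of $x$ in at most $m$ positions. This relation is symmetric, and

$$x\in\mathcal N(x),\qquad |\mathcal N(x)|\le D:=n^m,\qquad |\ell(y)-\ell(x)|\le m\ \text{ for } y\in\mathcal N(x).$$

Let $\Pi_m$ be the set of randomized policies $\pi$ that, given $X\sim P$, report some $Y\in\mathcal N(X)$. We write $Q_\pi$ for the law of $Y$. Following Velasco et al. (2025b), the *intensity* of $\pi$ is $\mathcal I(\pi)=\mathbb E[\ell(Y)-\ell(X)]$.

At step $i$, a response $X_i\sim P$ is drawn independently of the past. An *$m$-edit provider* reports $Y_i$ using a policy in $\Pi_m$. This policy may depend on the entire past, including the auditor's earlier coin flips. The provider *has intensity at least $I$* if every policy it uses does, and it is *faithful* if $Y_i=X_i$ for all $i$.

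The auditor sees the reports and flags the provider at a stopping time $\tau$. Its *false positive rate* is $\Pr(\tau<\infty)$ under a faithful provider.

For $I>0$ and $\lambda\ge0$, define

$$R_m(I)=\min_{\pi\in\Pi_m:\ \mathcal I(\pi)\ge I}\mathrm{KL}(Q_\pi\|P),\qquad \varphi_m(\lambda)=\max_{\pi\in\Pi_m}\big\{\lambda\mathcal I(\pi)-\mathrm{KL}(Q_\pi\|P)\big\},$$

where $\min\emptyset=\infty$. Classical arguments show that $R_m(I)$ limits every auditor. All proofs are in Appendix A.

**Proposition 1.** *We have $R_m(I)=\sup_{\lambda\ge0}\{\lambda I-\varphi_m(\lambda)\}$. If $R_m(I)<\infty$, there is a fixed policy in $\Pi_m$ of intensity at least $I$ under which every auditor with false positive rate at most $\alpha$ has*

$$\mathbb E[\tau]\ge\frac{\log(1/\alpha)}{R_m(I)}.$$

This bound applies even to auditors with unlimited computation. Our goal is to approach it efficiently, although $R_m(I)$ is the value of a program with exponentially many variables.

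## 3 An Efficient and Near-Optimal Auditing Framework

Fix $\lambda\ge0$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$, and write

$$w(y)=e^{\lambda\ell(y)},\qquad W(y)=P(y)w(y).$$

Our auditors map each report to a random *evidence* $E(Y_i)\in(0,\infty]$, using fresh coins. They flag the provider at

$$\tau=\inf\{i: M_i>1/\alpha\},\qquad M_i=\prod_{j\le i}E(Y_j).$$

Both use the uniform editing policy, the law of its reports, and its posterior:

$$U(y\mid x)=\frac{\mathbb 1\{y\in\mathcal N(x)\}}{|\mathcal N(x)|},\qquad Q_0(y)=\sum_xP(x)U(y\mid x),\qquad V(x\mid y)=\frac{P(x)U(y\mid x)}{Q_0(y)}.$$

Computing $Q_0(y)$ and $V(\cdot\mid y)$ takes at most $D$ evaluations.

### 3.1 Reducing the Audit to a Single Response

Call $c:\mathcal X_+\to(0,\infty)$ a *baseline* if there is a function $e^*$ on $\mathcal X_+$ such that

$$\sum_{y\in\mathcal X_+}P(y)e^*(y)\le1\qquad\text{and}\qquad c(x)w(y)\le e^*(y)\ \text{ for all neighbors }x,y\in\mathcal X_+. \tag{1}$$

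In words, $e^*$ is a valid but possibly intractable evidence function. It earns at least $c(x)w(y)$ whenever $x$ is reported as $y$. The *cost* of the baseline is $\Phi(c)=-\mathbb E_P\log(c(X)w(X))$.

We say that $E$ *tracks* $c$ if, with the convention $1/\infty=0$,

$$\mathbb E_{X\sim P}[E(X)]\le1\qquad\text{and}\qquad \mathbb E_\pi\left[\frac{c(X)w(Y)}{E(Y)}\right]\le e^{\varepsilon}\ \text{ for all }\pi\in\Pi_m. \tag{2}$$

**Proposition 2.**

*i) There is a baseline of cost $\varphi_m(\lambda)$.*

*ii) If $E$ tracks a baseline $c$, the false positive rate is at most $\alpha$. Moreover, for every $m$-edit provider and every $N\ge1$,*

$$\lambda\,\mathbb E\sum_{i\le\tau\wedge N}\big(\ell(Y_i)-\ell(X_i)\big)\le(\Phi(c)+2\varepsilon)\,\mathbb E[\tau\wedge N]+\log\frac1{\alpha\varepsilon}+\lambda m. \tag{3}$$

### 3.2 Attaining the Minimax Rate via Tournaments

Our first auditor simulates a provider who gradually learns to hide. Suppose the simulated provider's reports have law $Q_t$ in round $t$. A report $y$ is attractive to it when $W(y)/Q_t(y)$ is large, that is, when $y$ is long and not yet overused. The next policy draws two reports from the current one and favors the more attractive.

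We will need $O(\varepsilon^{-1}\log D)$ rounds. Computing them directly would inspect $D^{O(\varepsilon^{-1}\log D)}$ tokenizations, which is not polynomial. Instead, we view the policy of round $t$ as a knockout tournament with $2^t$ entrants. To estimate $Q_t(y)$, we enter $y$ in a tournament and abandon the simulation as soon as it loses.

---

**Algorithm 1.** Tournament evidence for a report $y$.

Set $K=1+\lceil4/\varepsilon\rceil$ and $k=\lceil20\varepsilon^{-1}\log D\rceil$. Every call uses fresh randomness.

- **Draw**$(t,x)$. If $t=0$, return a sample from $U(\cdot\mid x)$. Otherwise, call Draw$(t-1,x)$ twice, play Match$(t-1,\cdot,\cdot)$ on the two results, and return the winner.

- **Match**$(t,y,y')$. Set $v=W(y)/\text{Mass}(t,y)$ and $v'=W(y')/\text{Mass}(t,y')$. Reading $0/0$ as $1/2$, the first contestant wins with probability
$$\frac14+\frac12\cdot\frac{\sqrt v}{\sqrt v+\sqrt{v'}}.$$

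- **Mass**$(t,y)$. Run independent trials until $K$ succeed. A trial samples $x\sim V(\cdot\mid y)$ and plays Match$(j,y,\text{Draw}(j,x))$ for $j=0,\dots,t-1$. It fails as soon as the first contestant loses, and otherwise succeeds. Let $\Gamma$ be a sum of independent $\mathrm{Exp}(1)$ variables, one per trial. Return $2^tQ_0(y)(K-1)/\Gamma$.

**Output** $E(y)=\infty$ if $P(y)=0$, and otherwise
$$E(y)=\frac1{kP(y)}\sum_{t=0}^{k-1}\text{Mass}(t,y).$$

---

**Proposition 3.** *Algorithm 1 tracks every baseline. On any report, it makes at most $D(16K)^k$ evaluations in expectation.*

Propositions 2 and 3 give our main result.

**Theorem 4.** *For every model, the audit based on Algorithm 1 satisfies the following.*

*i) Its false positive rate is at most $\alpha$.*

*ii) Each step makes $n^{O(m\varepsilon^{-1}\log(2/\varepsilon))}$ evaluations in expectation, with an absolute implied constant.*

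*iii) Against every $m$-edit provider of intensity at least $I$,*

$$\mathbb E[\tau]\le\frac{\log(1/\alpha)+\log(1/\varepsilon)+\lambda m}{\lambda I-\varphi_m(\lambda)-2\varepsilon} \tag{4}$$

*whenever the denominator is positive. The supremum of the denominator over $\lambda$ is $R_m(I)-2\varepsilon$.*

Comparing (4) with Proposition 1 shows that unlimited computation improves the guaranteed rate by at most $2\varepsilon$ nats per response. The auditor also does not need to know $I$ or the best $\lambda$.

**Corollary 5.** *At each step $j\ge1$, start a new copy of the audit with parameter $j\varepsilon/m$ and level $\alpha/(j(j+1))$. Flag the provider when any copy does. The false positive rate is at most $\alpha$. Against every $m$-edit provider of intensity at least $I$, and for every $\lambda$ that makes the denominator positive,*

$$\mathbb E[\tau]\le j+\frac{\log\frac{j(j+1)}{\alpha\varepsilon}+\lambda m}{\lambda I-\varphi_m(\lambda)-3\varepsilon},\qquad\text{where } j=\lfloor\lambda m/\varepsilon\rfloor.$$

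### 3.3 Matching Exact Marginalization Without Mixing

Detecting a small intensity requires a small $\varepsilon$, which makes Algorithm 1 expensive. For this regime, we compete with the ideal test that knows the exact distribution of tokenizations of each string. Let

$$Z(x)=\mathbb E_P[w(X)\mid s(X)=s(x)],\qquad \psi(\lambda)=\mathbb E_P[\log Z(X)-\lambda\ell(X)].$$

The ideal evidence is $w/Z$. It gives the baseline $c=1/Z$, whose cost is $\psi(\lambda)$.

By the Gibbs variational principle applied to each string, $\psi$ is the value of $\varphi_m$ when edits are unlimited. Hence

$$R_\infty(I):=\sup_{\lambda\ge0}\{\lambda I-\psi(\lambda)\}\le R_m(I)$$

is the benchmark for the class of all string-preserving policies. Hoeffding's lemma gives $R_\infty(I)\ge2I^2/n^2$.

Let $H$ be the Markov kernel on $\mathcal X_+$ that applies $U$ and then $V$. It preserves $s$ and is reversible with respect to $P$. Define

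$$u(x)=\sum_{y\in\mathcal N(x)}U(y\mid x)\frac{W(y)}{Q_0(y)}.$$

---

**Algorithm 2.** Random walk evidence for a report $y$.

Set $T=\lceil25D(\log D+\lambda n)/\varepsilon^2\rceil$ and $J=\lceil2D/\varepsilon\rceil$.

1. If $P(y)=0$, output $\infty$.
2. Sample $X^0\sim V(\cdot\mid y)$, and sample $t$ uniformly from $\{0,\dots,T-1\}$.
3. Run $H$ for $t$ steps from $X^0$.
4. From the state reached, run $J$ independent chains of $t$ steps each. Call their endpoints $X^1,\dots,X^J$.
5. Output $E(y)=(J+1)\,w(y)\big/\sum_{j=0}^Ju(X^j)$.

---

**Theorem 6.** *For every model, Algorithm 2 tracks the baseline $1/Z$ and makes*

$$O\big(n^{3m}(m\log n+\lambda n)\,\varepsilon^{-3}\big)$$

*evaluations. The resulting audit has false positive rate at most $\alpha$, and it satisfies (3) and (4) with $\psi(\lambda)$ in place of $\Phi(c)$ and $\varphi_m(\lambda)$.*

The chain may be disconnected, so the average of the $u(X^j)$ may be far from $Z$. The proof shows instead that a provider limited to $m$ edits cannot appreciably increase the expected ratio of this average to $Z$.

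**Remark.** Taking $\varepsilon=\delta I^2/n^2$ makes the supremum of the denominator at least $(1-\delta)R_\infty(I)$, which is a multiplicative guarantee. Inequality (3) also limits providers whose intensity decays over time. Suppose $\psi(\lambda)\le\sigma^2\lambda^2/2$ for all $\lambda\ge0$. Taking $\varepsilon=1/N$ and optimizing $\lambda$ bounds the expected overcharge up to time $\tau\wedge N$ by

$$\sigma\sqrt{2N(\log(N/\alpha)+2)}+m\quad\text{tokens}.$$

## 4 A Lower Bound on the Number of Evaluations

Can the dependence on $m$ be removed from the exponent? The next theorem shows that it cannot, even against providers who only split tokens.

**Theorem 7.** *Let $n\ge64$ be a multiple of $16$, and let $1\le m\le n/16$. There is a family of models with one prompt and five tokens, each satisfying $\psi(\lambda)\le\lambda^2m^2/8$, with the following property.*

*Suppose an auditor uses at most $N\ge1$ reports and at most $B$ evaluations or next-token queries in total. Suppose that, on every model in the family, it has false positive rate at most $1/4$ and flags each splitting policy in $\Pi_m$ of intensity at least $m/8$ with probability at least $3/4$. Then*

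$$N\ge\frac{\sqrt n}{2m}\qquad\text{or}\qquad N+B\ge\frac1{60}\Big(\frac n{16m}\Big)^{m/2}.$$

On these models, take $\lambda=1/(2m)$ and $\varepsilon=1/128$. Both of our auditors then have $\mathbb E[\tau]\le64\log(128/\alpha)+32$ against such policies. Thus, for $m=o(\sqrt n)$, detection from a constant number of reports takes $n^{\Theta(m)}$ evaluations.

## 5 Discussion and Limitations

**Model access.** Our auditors need exact model probabilities. They also need the reported token sequence, and not only its length.

**Reporting policies.** The detection guarantees require an unchanged string and at most $m$ edits. They do not cover fabricated hidden reasoning. They are also not efficient against the very large occasional inflations studied by Hoque et al. (2026).

**Computational cost.** If real arithmetic and elementary random draws have unit cost, the remaining work in both algorithms is polynomial too. Our results are theoretical, and the exponent in Theorem 4 is far too large for deployment. We do not know whether $R_m(I)-\varepsilon$ can be attained at a cost polynomial in $1/\varepsilon$. Algorithm 2 controls false positives for any $T$ and $J$, so it can safely be run on a smaller budget.

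**Other applications.** The proofs of (2) use only symmetric neighborhoods of size at most $D$, access to $P$ up to normalization, and a positive weight $w$. For general $w$, the term $\lambda n$ in Algorithm 2 becomes $\log(\max w/\min w)$. The constructions therefore apply to other tests for local manipulation of samples from a finite unnormalized distribution.

## 6 Conclusions

Against a provider who makes a bounded number of edits per response, polynomially many evaluations suffice to approach the best possible detection rate. This holds for every model and for adaptive providers, with unconditional control of false positives. The hardness of summing over tokenizations is therefore no barrier to near-optimal auditing of such providers.

## References

- Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*.
- Birnbaum, B., Devanur, N. and Xiao, L. (2011). Distributed algorithms via gradient descent for Fisher markets. *EC*.
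- Chikina, M., Frieze, A. and Pegden, W. (2017). Assessing significance in a Markov chain without mixing. *PNAS*.
- Dathathri, S. et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature*.
- Dombowsky, A., Engelhardt, B. and Ramdas, A. (2026). Besag-Clifford e-values for unnormalized testing. arXiv:2603.15845.
- Eisenberg, E. and Gale, D. (1959). Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics*.
- Geh, R., Zhang, H., Ahmed, K., Wang, B. and Van den Broeck, G. (2024). Where is the signal in tokenization space? *EMNLP*.
- Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *JRSS B*.
- Hoque, S., Zhang, J., Sun, J. and Suya, F. (2026). Token inflation: how dishonest providers can overcharge for large language model usage. arXiv:2605.30040.
- Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*.
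- Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*.
- Kapralov, M., Mitrović, S., Norouzi-Fard, A. and Tardos, J. (2020). Space efficient approximation to maximum matching size from uniform edge samples. *SODA*.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics*.
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.
- Titsias, M. and Yau, C. (2017). The Hamming ball sampler. *JASA*.
- Velasco, A. A., Tsirtsis, S., Okati, N. and Gomez-Rodriguez, M. (2025a). Is your LLM overcharging you? Tokenization, transparency, and incentives. arXiv:2505.21627.
- Velasco, A. A., Tsirtsis, S. and Gomez-Rodriguez, M. (2025b). Auditing pay-per-token in large language models. arXiv:2510.05181.

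## Appendix A: Proofs

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $a$ with probability at most $1/a$.

### A.1 Proof of Proposition 1

A policy has finite divergence exactly when it reports within $\mathcal X_+$. These policies form a compact convex set. On it, $\mathrm{KL}(Q_\pi\|P)$ is continuous and convex, and $\mathcal I$ is linear. Applying the minimax theorem to $\mathrm{KL}(Q_\pi\|P)+\lambda(I-\mathcal I(\pi))$ gives the formula for $R_m(I)$.

Let $\pi$ attain $R_m(I)$. We may assume $\mathbb E_\pi[\tau]<\infty$. A change of measure, Jensen's inequality and Wald's identity give

$$\alpha\ge\mathbb E_\pi\prod_{i\le\tau}\frac{P(Y_i)}{Q_\pi(Y_i)}\ge\exp\big(-R_m(I)\,\mathbb E_\pi[\tau]\big).\qquad\blacksquare$$

### A.2 Proof of Proposition 2

**Part i).** Let $\pi^*$ attain $\varphi_m(\lambda)$, and set $e^*=Q_{\pi^*}/P$ on $\mathcal X_+$. We have $e^*>0$. Otherwise, mixing in the faithful policy with a small weight $\eta$ would increase the objective by $\Omega(\eta\log(1/\eta))-O(\eta)>0$.

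The objective is therefore differentiable at $\pi^*$. For neighbors $x,y\in\mathcal X_+$, its derivative in $\pi(y\mid x)$ is

$$-P(x)\Big(\log\frac{e^*(y)}{w(y)}+\lambda\ell(x)+1\Big).$$

So $\pi^*(\cdot\mid x)$ is supported on the minimizers in

$$c(x):=\min_{y\in\mathcal N(x)\cap\mathcal X_+}\frac{e^*(y)}{w(y)}.$$

This $c$ satisfies (1), and $c(X)w(Y)=e^*(Y)$ almost surely under $\pi^*$. Taking expected logarithms gives $\lambda\mathcal I(\pi^*)-\Phi(c)=\mathrm{KL}(Q_{\pi^*}\|P)$. Hence $\Phi(c)=\varphi_m(\lambda)$.

**Part ii).** Under a faithful provider, $M_i$ is a nonnegative supermartingale. Ville's inequality bounds the false positive rate by $\alpha$.

Now fix an $m$-edit provider. Put $\nu=\tau\wedge N\ge1$ and $A_i=c(X_i)w(Y_i)$. By (2), applied conditionally on the past,

$$L_i=\prod_{j\le i}\frac{e^{-\varepsilon}A_j}{E(Y_j)}$$

is a nonnegative supermartingale. By Ville's inequality, $S=\sup_{i\ge0}\log L_i$ satisfies $\Pr(S>a)\le e^{-a}$, so $\mathbb E[S]\le1$. Since $M_{\nu-1}\le1/\alpha$,

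$$\mathbb E\sum_{i<\nu}\log A_i\le1+\log(1/\alpha)+\varepsilon\,\mathbb E[\nu]. \tag{5}$$

For the final step, we have $A_\nu\le e^{\lambda m}\sum_{i\le\nu}c(X_i)w(X_i)$. Also $\mathbb E_P[c(X)w(X)]\le1$ by (1). Jensen's inequality and Wald's identity give

$$\mathbb E\log A_\nu\le\lambda m+\log\mathbb E[\nu]\le\lambda m+\varepsilon\,\mathbb E[\nu]+\log(1/\varepsilon)-1. \tag{6}$$

Finally, $\log A_i=\lambda(\ell(Y_i)-\ell(X_i))+\log(c(X_i)w(X_i))$. By Wald's identity, the second terms sum over $i\le\nu$ to $-\Phi(c)\mathbb E[\nu]$ in expectation. Adding (5) and (6) proves (3). $\blacksquare$

### A.3 Proof of Proposition 3

Draw is only called with $x\in\mathcal X_+$, and Mass only with $Q_0(y)>0$. For $x\in\mathcal X_+$, let $p_t(\cdot\mid x)$ be the law of Draw$(t,x)$, and put $Q_t(y)=\sum_xP(x)p_t(y\mid x)$. Draw and Mass at level $t$ call only procedures at lower levels. Their almost sure termination follows by induction from Step 1.

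**Step 1: the law of Mass.** Let $b_t(y\mid x)\in[1/4,3/4]$ be the probability that the first contestant wins Match$(t,y,\text{Draw}(t,x))$. A match treats its two positions symmetrically, so $p_{t+1}(y\mid x)=2p_t(y\mid x)b_t(y\mid x)$. Hence

$$p_t(y\mid x)=U(y\mid x)\prod_{j<t}2b_j(y\mid x). \tag{7}$$

A trial of Mass$(t,y)$ therefore succeeds with probability

$$\theta=\sum_xV(x\mid y)\prod_{j<t}b_j(y\mid x)=\frac{Q_t(y)}{2^tQ_0(y)}\ge4^{-t}.$$

Regard the exponential variables as waiting times between trials. The successes then form a Poisson process of rate $\theta$, so $\theta\Gamma$ has the $\mathrm{Gamma}(K,1)$ law. Thus

$$\text{Mass}(t,y)=Q_t(y)\,\xi,\qquad \mathbb E[\xi]=1,\qquad \mathbb E[1/\xi]=\kappa:=\frac K{K-1}\le e^{\varepsilon/4}. \tag{8}$$

In particular, $\mathbb E_P[E(X)]=k^{-1}\sum_{t<k}Q_t(\mathcal X_+)\le1$. This is the first condition in (2).

**Step 2: a pointwise bound.** Define

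$$\bar Q=\frac1k\sum_{t<k}Q_t,\qquad \bar u(x)=\frac1k\sum_{t<k}\sum_{y'\in\mathcal N(x)}p_t(y'\mid x)\frac{W(y')}{Q_t(y')}.$$

Fix neighbors $x,y\in\mathcal X_+$. In Match$(t,y,\text{Draw}(t,x))$ we have $v>0$. Put $\rho_t=\sqrt{v'/v}$. Then

$$2b_t(y\mid x)=\mathbb E[g(\rho_t)],\qquad g(\rho)=\frac12+\frac1{1+\rho}=\frac{3+\rho}{2(1+\rho)}.$$

The function $\log g$ is convex on $[0,\infty)$, since its second derivative is $(1+\rho)^{-2}-(3+\rho)^{-2}$. Its tangent at $1$ gives $\log g(\rho)\ge(1-\rho)/4$.

We have $p_k(y\mid x)\le1$ and $U(y\mid x)\ge1/D$. So (7) and Jensen's inequality give

$$\log D\ge\sum_{t<k}\log\mathbb E[g(\rho_t)]\ge\frac14\sum_{t<k}(1-\mathbb E[\rho_t]).$$

By the choice of $k$,

$$\frac1k\sum_{t<k}\mathbb E[\rho_t]\ge1-\frac\varepsilon5\ge e^{-\varepsilon/4}.$$

Now choose $t$ uniformly from $\{0,\dots,k-1\}$. By (8), $\mathbb E[v']=\kappa\bar u(x)$ and $\mathbb E[1/v]=\bar Q(y)/W(y)$. The Cauchy–Schwarz inequality $(\mathbb E\sqrt{v'/v})^2\le\mathbb E[v']\,\mathbb E[1/v]$ then yields

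$$\frac{W(y)}{\bar Q(y)}\le\kappa e^{\varepsilon/2}\,\bar u(x).$$

The quantity $P(y)E(y)/\bar Q(y)$ is a convex combination of variables distributed as $\xi$. By convexity, its reciprocal has mean at most $\kappa$. Therefore

$$\mathbb E\left[\frac{w(y)}{E(y)}\right]\le\kappa\frac{W(y)}{\bar Q(y)}\le e^\varepsilon\,\bar u(x). \tag{9}$$

The left side is also at most $e^\varepsilon\bar u(x)$ for $y\in\mathcal N(x)\setminus\mathcal X_+$, where it is zero.

**Step 3: comparison with a baseline.** Let $c$ and $e^*$ satisfy (1). Terms of $\bar u$ with $y'\notin\mathcal X_+$ vanish. For the others, $c(x)W(y')\le P(y')e^*(y')$. Hence

$$\sum_xP(x)c(x)\bar u(x)\le\frac1k\sum_{t<k}\sum_{y'\in\mathcal X_+}\frac{P(y')e^*(y')}{Q_t(y')}\sum_xP(x)p_t(y'\mid x)\le1.$$

Multiply (9) by $P(x)\pi(y\mid x)c(x)$ and sum over $x$ and $y$. This proves the second condition in (2).

**Step 4: the cost.** Let $C_t$ be the largest expected number of Mass calls in an execution of Mass$(t,\cdot)$, counting all recursive calls and the call itself. Define $S_t$ likewise for Draw$(t,\cdot)$. Then $C_0=1$, $S_0=0$, and

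$$S_t\le2S_{t-1}+2C_{t-1}.$$

Mass$(t,y)$ runs $K/\theta$ trials in expectation. A trial that reaches match $j$ goes on to succeed with probability at least $4^{-(t-j)}$. So a trial reaches match $j$ with probability at most $4^{t-j}\theta$. By Wald's identity,

$$C_t\le1+K\sum_{j<t}4^{t-j}(S_j+2C_j).$$

We claim that $C_t,S_t\le a^t$ for $a=16K$. Assume this at all levels below $t\ge1$. Then $S_t\le4a^{t-1}\le a^t$, and

$$C_t\le1+3Ka^t\sum_{i\ge1}(4/a)^i=1+\frac{12K}{16K-4}\,a^t\le1+\frac67a^t\le a^t.$$

Each Mass call evaluates $P$ only on $\mathcal N(y)$, which also supplies $W(y)$. The expected total is at most $D\sum_{t<k}a^t\le Da^k$ evaluations. $\blacksquare$

### A.4 Proofs of Theorem 4 and Corollary 5

By Proposition 3, Algorithm 1 tracks the baseline of cost $\varphi_m(\lambda)$. Proposition 2 then gives part i). Part ii) follows by substituting $D$, $K$ and $k$ in Proposition 3.

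For part iii), the event $\{\tau\ge i\}$ is determined before step $i$. The left side of (3) is therefore at least $\lambda I\,\mathbb E[\tau\wedge N]$. Rearranging and letting $N\to\infty$ gives (4). Proposition 1 identifies the supremum of the denominator.

For the corollary, the levels sum to $\alpha$, so a union bound controls false positives. The function $\varphi_m$ is convex and nonnegative, with $\varphi_m(0)=0$, so it is nondecreasing. Since $I\le m$, a positive denominator forces $j\ge1$. For $\lambda_j=j\varepsilon/m$, it follows that

$$\lambda_jI-\varphi_m(\lambda_j)\ge\lambda I-\varphi_m(\lambda)-\varepsilon.$$

Apply (4) to copy $j$, which starts at step $j$. $\blacksquare$

### A.5 Proof of Theorem 6

**Validity.** For every function $f$ on $\mathcal X_+$, the definitions of $V$ and $u$ give

$$\sum_{y\in\mathcal X_+}P(y)w(y)\sum_xV(x\mid y)f(x)=\sum_xP(x)u(x)f(x). \tag{10}$$

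So the mean of $E$ on a faithful report equals the mean of $(J+1)u(X^0)/\sum_ju(X^j)$ when $X^0\sim P$. In that case, reversibility makes $X^0,\dots,X^J$ independent and identically distributed given $t$ and the state reached in line 3. By symmetry, the mean is $1$.

**Tracking.** For $r\ge0$, define

$$f_r=H^ru/Z,\qquad g_r(y)=\sum_xV(x\mid y)f_r(x),\qquad h_r=\mathbb E_P[f_r\log f_r].$$

Taking $f=1/Z$ in (10) gives $\mathbb E_P[f_0]=1$. Since $H$ preserves $Z$ and $P$, we get $\mathbb E_P[f_r]=1$ for all $r$, and hence $h_r\ge0$. Also $Q_0\ge P/D$ and $Z\ge1$, so $f_0\le De^{\lambda n}$. Thus $h_0\le\log D+\lambda n$.

Write $\mathbb E_U$ for expectation over $X\sim P$ and $Y\sim U(\cdot\mid X)$. Then

$$g_r(Y)=\mathbb E_U[f_r(X)\mid Y],\qquad f_{r+1}(X)=\mathbb E_U[g_r(Y)\mid X].$$

Jensen's inequality gives $h_{r+1}\le\mathbb E_U[g_r(Y)\log g_r(Y)]$. Using $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, we obtain

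$$h_r-h_{r+1}\ge\mathbb E_U\Big[f_r(X)\log\frac{f_r(X)}{g_r(Y)}\Big]\ge\mathbb E_U\Big[\big(\sqrt{f_r(X)}-\sqrt{g_r(Y)}\big)^2\Big].$$

Every $\pi\in\Pi_m$ satisfies $\pi(y\mid x)\le D\,U(y\mid x)$. The differences $h_r-h_{r+1}$ are nonnegative and sum to at most $h_0$. So, for $t$ uniform on $\{0,\dots,T-1\}$,

$$\mathbb E_\pi\Big[\big(\sqrt{f_{2t}(X)}-\sqrt{g_{2t}(Y)}\big)^2\Big]\le\frac{Dh_0}T\le\frac{\varepsilon^2}{25}.$$

The triangle inequality in $L^2$ gives $\mathbb E_\pi[g_{2t}(Y)]\le(1+\varepsilon/5)^2\le1+\varepsilon/2$. We also have $\mathbb E_\pi[g_0(Y)]\le D\,\mathbb E_U[g_0(Y)]=D$.

If $P(Y)=0$, then $w(Y)/(Z(X)E(Y))=0$. Otherwise, this ratio is the average of $f_0(X^0),\dots,f_0(X^J)$. Given $Y$ and $t$, the first of these has mean $g_0(Y)$ and each of the others has mean $g_{2t}(Y)$. Therefore

$$\mathbb E_\pi\left[\frac{w(Y)}{Z(X)E(Y)}\right]\le\frac D{J+1}+1+\frac\varepsilon2\le e^\varepsilon.$$

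**Cost.** Each draw from $V$ takes at most $D$ evaluations, and each value of $u$ takes at most $D^2$. The total is $O(J(TD+D^2))$, which is the stated bound. The sequential guarantees follow from Proposition 2, as in A.4. $\blacksquare$

### A.6 Proof of Theorem 7

Put $r=n/4$, $L=N+B$, and $G=(n/(16m))^m$. Note that $G\le\binom{r/4}m\le2^r$.

**The family.** Call $z\in\{0,1\}^r$ *active* if its weight satisfies $r/4\le|z|\le3r/4$. Independently for each $z$, draw a fair bit $\beta(z)$ and a vector $F(z)$. If $z$ is active, $F(z)$ turns $m$ uniformly chosen zeros of $z$ into ones, so it is uniform on at least $G$ vectors. Otherwise, $F(z)=z$.

Say that $z$ *moves* if it is active, $\beta(z)=0$ and $\beta(F(z))=1$. Set $\rho(z)=F(z)$ if $z$ moves, and $\rho(z)=z$ otherwise. The vector $\rho(z)$ never moves. Let $h=\sigma\circ\rho$, where $\sigma$ is an independent uniform permutation of $\{0,1\}^r$.

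The vocabulary is `a`, `aa`, `b`, `0`, `1`. The model draws $z$ uniformly and writes $r$ copies of `aab`. It tokenizes copy $i$ as `|aa|b|` if $z_i=0$, and as `|a|a|b|` if $z_i=1$. It then writes the $r$-bit *tag* $h(z)$ and stops. After an impossible prefix, it stops immediately. Any query can be answered from one value of $h$.

The possible tokenizations of a given string have at most two lengths, and these differ by $m$. Hoeffding's lemma gives $\psi(\lambda)\le\lambda^2m^2/8$.

The policy $z\mapsto\rho(z)$ preserves the string and only splits tokens. We compare it with faithful reporting, averaging over the model. We may give the auditor all $N$ reports at the start.

**Step 1: near independence.** Let $z^1,\dots,z^N$ be the generated vectors. Define the $i$th *record* as $(z^i,F(z^i),\beta(z^i),\beta(F(z^i)))$. Compare these with independent records, each made from its own copy of $(F,\beta)$.

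The two experiments can be coupled to agree unless two of the sets $\{z^i,F(z^i)\}$ intersect. For independent records, a given pair intersects with probability at most $4/G$. The coupling therefore fails with probability at most $\binom N2\cdot4/G\le2N^2/G$.

Let $\mu$ be the fraction of vectors that move, so that the policy has intensity $m\mu$. By Chebyshev's inequality, at least $3/4$ of all vectors are active, so $\mathbb E[\mu]\ge3/16$. The coupling for two records gives $\mathrm{Var}(\mu)\le4/G$. Hence $\Pr(\mu<1/8)\le1024/G$. The auditor's two flagging probabilities thus differ by at least $1/2-768/G$.

**Step 2: the tags are nearly uninformative.** Call a vector *seen* if it is reported or queried. In an *ideal run*, the $j$th distinct seen vector receives as its tag the $j$th entry of an independent random ordering of $\{0,1\}^r$.

The real and ideal runs can be coupled to agree unless, in the ideal run, two distinct seen vectors have the same image under $\rho$. In that case one of them, $z$, moves, and the other, $z'$, satisfies $F(z)\in\{z',F(z')\}$.

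Under faithful reporting, the ideal run is independent of $F$. A union bound over ordered pairs bounds the probability of this event by $2L^2/G$.

Under misreporting, condition on the records and the ideal run. For active $z\notin\{z^1,\dots,z^N\}$, the vector $F(z)$ is still uniform and independent of $F(z')$. These $z$ again contribute at most $2L^2/G$.

It remains to bound the probability that some moving $z^i$ is seen. Reports never move, so $z^i$ must have been queried. Take independent records, and condition on the reports, the queries, and the event that $z^i$ moves. Then $z^i$ is uniform over the vectors obtained from its report by turning $m$ ones into zeros. There are at least $G$ of these. Including the coupling error, this case contributes at most $(NB+2N^2)/G$.

**Step 3: the reports are nearly uninformative.** In the ideal run, the auditor's decision depends only on the reported vectors and on independent randomness. At a further cost of $2N^2/G$, take the records to be independent.

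Under either policy, the law of a report is invariant under permutations of coordinates, so it suffices to compare weights. Let

$$a_j=2^{-r}\binom rj\,\mathbb 1\{r/4\le j\le3r/4\}.$$

The two laws differ at weight $j$ by $(a_{j-m}-a_j)/4$. The sequence $a_j$ is unimodal and at most $r^{-1/2}$, so $\sum_j|a_{j-m}-a_j|\le2m/\sqrt r$. The total variation distance for $N$ reports is thus at most $Nm/(4\sqrt r)$.

Combining the three steps gives

$$\frac12-\frac{768}G\le\frac{Nm}{4\sqrt r}+\frac{4L^2+NB+4N^2}G\le\frac{Nm}{4\sqrt r}+\frac{8L^2}G.$$

If $N<\sqrt r/m=\sqrt n/(2m)$, then $1/4\le776L^2/G$, and so $L\ge\sqrt G/60$. $\blacksquare$

### A.7 The Nonnegativity Condition in the Earlier Audit

Velasco et al. (2025b) estimate the conditional mean length by

$$\sum_{j\le K}\frac{R_j-R_{j-1}}{\Pr(K\ge j)}.$$

Here $K$ is a random sample size, Poisson in their experiments, $R_0=0$, and $R_j$ is an importance-weighted average of $j$ sampled lengths. Their guarantees assume $1+\lambda E\ge0$ under faithful reporting, where $E$ is the reported length minus this estimate.

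Suppose some prompt and string have two tokenizations of positive probability and different lengths. For each $k\ge2$, the following event has positive probability: $K=k$, the first $k-1$ samples are the shorter tokenization, and the last is the longer one. On this event, $R_1=\dots=R_{k-1}$ and $R_k-R_{k-1}\ge\gamma/k$ for a constant $\gamma>0$.

The estimate is then at least $\gamma/(k\Pr(K\ge k))$. This tends to infinity for every $K$ with full support and finite mean. Hence $E$ is unbounded below, and the condition fails with positive probability for every $\lambda>0$.
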